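# Regularization of Monotone Variational Inequalities in Reflexive Spaces: A Necessary and Sufficient Condition on the Pointwise Errors of the Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider solvable variational inequalities with a monotone hemi-continuous operator $A$ on a closed convex subset $D$, not a single point, of a real reflexive Banach space. Only an arbitrary operator $A_h$ is available, and $\|A_hx-Ax\|$ is bounded by an unknown member of a known family of functions. We determine exactly which families admit a convergent regularization method: on each nonempty relatively open subset of $D$, the infimum of the sum of two members must tend to zero with $h$, uniformly in the pair. Under this condition a residual method converges weakly to the set of solutions of minimal norm, the norms converge, and the convergence is strong in an E-space. Suitable errors in measure, finite samples and a persistent proportion of arbitrary values are all covered. If the inequality contains a convex lower semi-continuous function $f$ that is finite on a dense subset of $D$, the same condition is necessary and sufficient for approximating a solution in norm. It also suffices for approximating the solutions of minimal norm when $D$ is separable or $f$ is continuous on $D$.

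## Keywords

Ill-Posed Problem, Variational Inequality, Monotone Operator, Non-Monotone Perturbation, Residual Method, Error in Measure

## 1. Introduction

This paper concerns the stable approximation of points $z\in D$ that satisfy

$$\langle Az-y_0,x-z\rangle\ge 0,\quad\forall x\in D,\tag{1}$$

or, more generally,

$$\langle Az-y_0,x-z\rangle\ge f(z)-f(x),\quad\forall x\in D.\tag{2}$$

Throughout, $X$ is a real reflexive Banach space, $D\subset X$ is closed and convex and has more than one point, $y_0\in X^*$, and $A:D\to X^*$ is monotone and hemi-continuous. The function $f:X\to(-\infty,+\infty]$ is convex, lower semi-continuous and finite somewhere on $D$. Solutions of (2) are required to have $f(z)<\infty$. Many nonlinear boundary value problems take this form [1], and their solutions need not depend continuously on the data.

Regularization of these problems goes back to Browder [2] and to the method of Tikhonov [3]. It was developed by Alber and Ryazantseva [4] and by Liu and Nashed [5], among others. Liskovets [6] admitted perturbed operators $A_h$ that are neither monotone nor continuous.

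The work closest to ours is that of Kinh [7]. There $X^*$ is strictly convex, $\|y_\delta-y_0\|\le\delta$, and

$$\|A_hx-Ax\|\le h\,g(\|x\|),\quad\forall x\in D,\tag{3}$$

where $g$ is continuous and grows at most linearly. With $J_0$ the duality mapping and $\varepsilon\ge h$, the approximate solutions of (1) are defined by

$$\langle A_hx+\alpha J_0x-y_\delta,x-z\rangle\ge-\varepsilon g(\|x\|)\|x-z\|,\quad\forall x\in D.\tag{4}$$

The main result [7, Theorem 2.4 and Corollary 2.1] says that, as $\alpha\to0$ and $(h+\varepsilon+\delta)/\alpha\to0$, they converge weakly to the set of solutions of minimal norm. Their norms converge too, and the convergence is strong in an E-space. Section 3 of [7] treats (2).

The results for arbitrary $A_h$ that we know of prescribe an error bound at every point of $D$, or at every point of a ball about the solution. The latter is also the framework of recent work on learned operators [8]. Stability theory based on convergence of graphs [9] allows other errors, but concerns monotone approximations. These hypotheses exclude an arbitrary operator that is accurate only in mean square, or whose values are wrong on an unknown set.

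We replace (3) by the weakest possible condition on pointwise errors. Suppose only that $\|A_hx-Ax\|\le e(x)$ for some unknown $e$ in a known family $\mathcal E_h$. We prove that the convergence stated above can be achieved, for all solvable problems (1), **if and only if**

$$\lim_{h\to0}\ \sup_{e,e'\in\mathcal E_h}\ \inf_{x\in U}\big(e(x)+e'(x)\big)=0\quad\text{for every nonempty relatively open }U\subset D.\tag{5}$$

Sufficiency needs no growth condition, no smoothness of $X$, no interior point of $D$, and no relation between the parameters. If (5) fails, no method converges, even weakly and even to an arbitrary solution. For (2), with $f$ finite on a dense subset of $D$, condition (5) is again necessary and sufficient for approximating a solution. We reach the solutions of minimal norm when $D$ is separable or $f$ is continuous on $D$, and for all $D$ and $f$ under a stronger form of (5) that still includes (3). We make no claim about rates or computational cost.

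Our method is a version of the classical residual method [4] [10]. The Baire category argument for monotone operators on sets without interior is in the spirit of Verona and Verona [11]; see also [12] for monotonicity on dense sets. The proof of necessity follows the two-point principle of optimal recovery [13].

There are two further sections. Section 2 proves the characterization for (1) and gives examples. Section 3 deals with the general inequality (2).

## 2. Regularization Method for the Variational Inequality

We begin with notation and auxiliary results. Open subsets of $D$ are understood in the relative norm topology, and $B(a,r)$ is an open ball of $X$. Hemi-continuity means that $t\mapsto\langle A((1-t)x+tu),w\rangle$ is continuous on $[0,1]$ for all $x,u\in D$ and $w\in X$. An *E-space* is a strictly convex reflexive space in which $z_k\rightharpoonup z$ and $\|z_k\|\to\|z\|$ imply $z_k\to z$.

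We write $Z_0$ for the solution set of the problem under discussion. If it is nonempty, we put

$$m=\min_{z\in Z_0}\|z\|,\qquad Z_*=\{z\in Z_0:\|z\|=m\}.$$

**Proposition 2.1** (see [14]) 1) (Minty's lemma.) A point $z\in D\cap\operatorname{dom}f$ solves (2) if and only if $\langle Ax-y_0,x-z\rangle\ge f(z)-f(x)$ for all $x\in D\cap\operatorname{dom}f$. In particular, $Z_0$ is closed and convex.

2) Problem (2) is solvable if $D$ is bounded, or if for some $x_0\in D\cap\operatorname{dom}f$ we have $(\langle Ax,x-x_0\rangle+f(x))/\|x\|\to\infty$ as $\|x\|\to\infty$ in $D$.

**Proposition 2.2** [15] [16] There is an equivalent norm $|\cdot|$ for which $X$ is an E-space and $\frac12|\cdot|^2$ is continuously Fréchet differentiable. The derivative $J$ satisfies $\langle Jx,x\rangle=|x|^2=|Jx|_*^2$.

We fix such a norm as an auxiliary tool. Errors and the set $Z_*$ always refer to the given norm.

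**Definition 2.1** A sequence $(z_k)$ *approximates $Z_*$* if $\|z_k\|\to m$ and each weakly open set containing $Z_*$ contains all but finitely many $z_k$.

This is the conclusion of [7, Theorem 2.4], expressed for sequences.

**Lemma 2.1** Let $Z_0$ be any nonempty closed convex set. Suppose that $\limsup\|z_k\|\le m$ and that all weak limits of subsequences of $(z_k)$ lie in $Z_0$. Then $(z_k)$ approximates $Z_*$. In an E-space, it converges in norm to the only point of $Z_*$.

*Proof.* Each subsequence has a further subsequence converging weakly to some $z\in Z_0$. Along it, $m\le\|z\|\le\liminf\|z_k\|\le\limsup\|z_k\|\le m$. All the assertions follow. ∎

Put

$$Tx=Ax-y_0,\qquad v(x,z)=\langle Tx,z-x\rangle.$$

By Minty's lemma, $z\in D$ solves (1) exactly when $v(\cdot,z)\le0$ on $D$. For $n\in\mathbb N$ let

$$F_n=\{u\in D: v(u,w)\ge-n\|w-u\|\ \text{ for all }w\in D\}.$$

**Lemma 2.2** The sets $F_n$ are closed and cover $D$. For each $z\in D$, the restriction of $v(\cdot,z)$ to $F_n$ is upper semi-continuous.

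*Proof.* If $\|Tu\|\le n$, then $u\in F_n$. Moreover, a point $u\in D$ belongs to $F_n$ if and only if

$$\langle Tw,w-u\rangle\ge-n\|w-u\|,\quad\forall w\in D.$$

Necessity follows from monotonicity. For sufficiency, replace $w$ by $u+t(w-u)$, divide by $t$, and let $t\downarrow0$. This description shows that $F_n$ is closed.

For $x,u,z\in D$, $0<t<1$ and $p=(1-t)x+tz$, we have the identity

$$t\,v(u,z)=\langle Tu,p-u\rangle+(1-t)\langle Tu,u-x\rangle.\tag{6}$$

If $u\in F_n$, the right side is at most $\langle Tp,p-u\rangle+n\|u-x\|$. Hence $\limsup v(u,z)\le\langle Tp,z-x\rangle$ as $u\to x$ in $F_n$. This bound tends to $v(x,z)$ as $t\downarrow0$. ∎

The next lemma is the main tool. If the weak limit of a sequence is not a solution, then all late terms violate Minty's inequality on one fixed open set.

**Lemma 2.3** Let $z_k\in D$ and $z_k\rightharpoonup z$, where $z$ does not solve (1). There are a nonempty bounded open subset $U$ of $D$, a number $c>0$ and an index $k_0$ such that

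$$v(x,z_k)\ge c,\quad\forall x\in U,\ \forall k\ge k_0.$$

*Proof.* We have $z\in D$, and $V=\{x\in D:v(x,z)>0\}$ is nonempty. By Baire's theorem in $\overline V$, there are $n$ and an open set $O\subset X$ with $\varnothing\ne O\cap\overline V\subset F_n$. Choose $x\in O\cap V$ and put $\kappa=v(x,z)$. Take $t\in(0,\frac12)$ so small that $p=(1-t)x+tz\in O$. Monotonicity gives $v(p,z)\ge(1-t)\kappa>0$.

For $u\in F_n$, identity (6) and monotonicity give

$$t\,v(u,z)\ge-n\|p-u\|+(1-t)\langle Tx,u-x\rangle\ge t(1-t)\kappa-(n+\|Tx\|)\|u-p\|.$$

Choose $r>0$ with $\overline{B(p,r)}\subset O$ and $(n+\|Tx\|)r\le t\kappa/4$, and let $W=D\cap\overline{B(p,r)}$. If $u\in W$ and $v(u,z)>0$, then $u\in O\cap V\subset F_n$, so $v(u,z)\ge\kappa/4$. Thus $v(\cdot,z)$ takes no value in $(0,\kappa/4)$ on $W$. It is positive at $p$ and continuous along each segment of the convex set $W$. Therefore

$$v(\cdot,z)\ge\kappa/4\ \text{ on }W,\qquad W\subset F_n.$$

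By Lemma 2.2, the sets

$$H_j=\{u\in W: v(u,z_k)\ge\kappa/8\ \text{ for all }k\ge j\}$$

are closed. They cover $W$, since $v(u,z_k)\to v(u,z)$ for each $u$. By Baire's theorem again, some $H_j$ contains a nonempty set $O'\cap W$ with $O'$ open in $X$. As $W$ is the closure of $D\cap B(p,r)$, the set $U=O'\cap D\cap B(p,r)$ is nonempty. Take $c=\kappa/8$ and $k_0=j$. ∎

We now describe the data.

**Definition 2.2** An *error model* is a family $(\mathcal E_h)_{h>0}$ of nonempty sets of functions $e:D\to[0,\infty]$. Let $h>0$ and $\delta\ge0$. An element $y_\delta\in X^*$ and an arbitrary operator $A_h:D\to X^*$ are *data of level* $\Delta=(h,\delta)$ for $(y_0,A)$ if, for some $e\in\mathcal E_h$,

$$\|y_\delta-y_0\|\le\delta,\qquad\|A_hx-Ax\|\le e(x),\quad\forall x\in D.\tag{7}$$

A *data sequence* is a sequence of such data with levels $\Delta_k=(h_k,\delta_k)\to0$. For nonempty $U\subset D$ put

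$$\omega(U,h)=\sup_{e,e'\in\mathcal E_h}\inf_{x\in U}\big(e(x)+e'(x)\big).$$

The model is *separating* if it satisfies (5), that is, if $\omega(U,h)\to0$ as $h\to0$ for each nonempty open subset $U$ of $D$.

**Definition 2.3** A *method* is any rule that assigns a point of $X$ to $(\Delta,y_\delta,A_h)$. It may depend on $D$, $f$ and the model. It is *consistent* if, for every solvable problem and every data sequence for it, some subsequence of the outputs converges weakly to a solution.

We use the convention $\infty\cdot0=0$. Let $M_\Delta$ be the set of all $z\in D$ for which there exists $e'\in\mathcal E_h$ with

$$\langle A_hx-y_\delta,x-z\rangle\ge-(e'(x)+\delta)\|x-z\|,\quad\forall x\in D.\tag{8}$$

The function $e'$ may depend on $z$. For $\alpha>0$, the approximate solutions are the elements of

$$Z_\Delta^\alpha=\{z\in M_\Delta:\|z\|\le m_\Delta+\alpha\},\qquad m_\Delta=\inf_{z\in M_\Delta}\|z\|,\tag{9}$$

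where $\inf\varnothing=\infty$.

**Remark 2.1** One wrong value can make (4) unsolvable, so a different scheme is needed. Take $D=[-1,1]\subset\mathbb R$, $Ax=x$, $y_\delta=y_0=0$ and $g\equiv1$. Let $A_h=A$ except that $A_h(\frac12)=-1$. For $\alpha,\varepsilon<\frac14$, inequality (4) at $x=\frac12$ forces $z\ge\frac12$, while at $x=\frac14$ it forces $z\le\frac14$.

The first theorem gives existence and boundedness of the approximate solutions.

**Theorem 2.1** For any error model, $Z_0\subset M_\Delta$. If $Z_0\ne\varnothing$, then $Z_\Delta^\alpha$ is nonempty and its elements have norm at most $m+\alpha$.

*Proof.* By Minty's lemma, each $z\in Z_0$ satisfies (8) with $e'$ equal to the function $e$ of (7). Hence $m_\Delta\le m$. ∎

The next two theorems establish stability.

**Theorem 2.2** Let the model be separating. If, along a data sequence, $z_k\in M_{\Delta_k}$ and $z_k\rightharpoonup z$, then $z$ solves (1).

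*Proof.* Otherwise take $U$, $c$ and $k_0$ from Lemma 2.3. Let $R>0$ bound $\|x-z_k\|$ for all $x\in U$ and all $k$. Let $e_k,e_k'\in\mathcal E_{h_k}$ be the functions in (7) and (8). For $x\in U$ and $k\ge k_0$,

$$c\le v(x,z_k)\le\big(e_k(x)+e_k'(x)+2\delta_k\big)R.$$

Thus $\omega(U,h_k)\ge c/R-2\delta_k$, contrary to (5). ∎

**Theorem 2.3** Let the model be separating and let (1) be solvable. Take any data sequence, any positive $\alpha_k\to0$, and any $z_k\in Z_{\Delta_k}^{\alpha_k}$. Then $(z_k)$ approximates $Z_*$. If $X$ is an E-space, $(z_k)$ converges in norm to the solution of minimal norm.

*Proof.* Theorems 2.1 and 2.2 supply the hypotheses of Lemma 2.1. ∎

**Corollary 2.1** For a separating model and any data sequence, (1) is solvable if and only if $\liminf m_{\Delta_k}<\infty$.

*Proof.* Necessity follows from Theorem 2.1. If the lower limit is finite, some subsequence of the sets $M_{\Delta_k}$ contains a weakly convergent sequence of points, and Theorem 2.2 applies. ∎

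For the converse of Theorem 2.3 we need a local modification of a monotone operator.

**Lemma 2.4** Let $a\in X$, $r,c>0$ and $\varphi(x)=\frac12|x-a|^2$. For every $w\in X^*$ of sufficiently small norm there is a convex $C^1$ function $\psi\ge\varphi$ on $X$ such that

$$\psi'(a)=w,\qquad\|\psi'-\varphi'\|\le c\ \text{ on }X,\qquad\psi'=\varphi'\ \text{ outside }B(a,r).$$

*Proof.* Let $\theta(t)=\sqrt{1+t_+^2}-1$. This function is convex and $C^1$, vanishes for $t\le0$, and has $0<\theta'(t)<1$ for $t>0$. Choose $\gamma>0$ with $\varphi(x)\ge\gamma\|x-a\|^2$, and $\eta\in(0,1)$ with $\eta\|\varphi'\|\le c/2$ on $B(a,r)$. Put $\sigma=\eta\gamma r^2/2$ and $\ell=w/\theta'(\sigma)$. For small $w$ we have $\|\ell\|\le\min(c/2,\eta\gamma r/2)$. Define

$$\rho(x)=\sigma+\langle\ell,x-a\rangle-\eta\varphi(x),\qquad\psi=\varphi+\theta\circ\rho.$$

The function $(s,t)\mapsto s+\theta(t-s)$ is convex and nondecreasing in each variable. Composing it with the convex functions $\varphi$ and $\varphi+\rho$ shows that $\psi$ is convex. Also,

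$$\psi'-\varphi'=\theta'(\rho)(\ell-\eta\varphi').$$

This equals $w$ at $a$ and has norm at most $c$ on $B(a,r)$. If $s=\|x-a\|\ge r$, then $\rho(x)\le\eta\gamma(r^2/2+rs/2-s^2)\le0$, so the difference vanishes at $x$. ∎

**Theorem 2.4** For problem (1) and any error model, the following are equivalent.

1) The model is separating.

2) There is a method whose outputs approximate $Z_*$ for every solvable problem and every data sequence.

3) There is a consistent method.

*Proof.* Theorem 2.3 with $\alpha=h$ shows that 1) implies 2); the output may be arbitrary when (9) is empty. A sequence that approximates $Z_*$ is bounded. Its weak subsequential limits lie in the closed convex set $Z_*$, by the separation theorem. So 2) implies 3).

Suppose that 1) fails. Then there are a nonempty open subset $U$ of $D$, a number $c>0$, a sequence $h_k\to0$ and functions $e_k,e_k'\in\mathcal E_{h_k}$ with $e_k+e_k'\ge c$ on $U$.

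Let $\Phi$ be $0$ on $D$ and $+\infty$ elsewhere. Choose $a\in U$ with $\partial\Phi(a)\ne\varnothing$, and $r>0$ with $D\cap B(a,r)\subset U$. The closed set $\partial\Phi(a)$ is not all of $X^*$, because $\operatorname{dom}\Phi$ has a second point. It therefore contains a boundary point $y_0$. Take $w$ as small as Lemma 2.4 requires, with $y_0-w\notin\partial\Phi(a)$. The operators $A=\varphi'$ and $\widetilde A=\psi'$ are monotone and continuous.

The solutions for $(y_0,A)$ are the minimizers of $\varphi+\Phi-y_0$. The only one is $a$. The solutions for $(y_0,\widetilde A)$ are the minimizers of the coercive function $\psi+\Phi-y_0$. They exist, and $a$ is not among them, by the choice of $w$.

Define

$$A_kx=Ax+\min\{1,e_k(x)/c\}\,(\widetilde Ax-Ax),\quad x\in D.$$

On $D\setminus U$ the three operators agree. On $U$,

$$\|A_kx-Ax\|\le e_k(x),\qquad\|A_kx-\widetilde Ax\|\le(c-e_k(x))_+\le e_k'(x).$$

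Hence $(y_0,A_k)$, with levels $(h_k,0)$, is a data sequence for both problems. The outputs of a consistent method would converge weakly to $a$ along a subsequence. That subsequence is itself a data sequence for $(y_0,\widetilde A)$, and consistency fails on it. ∎

We now apply the criterion to four models.

**Example 2.1** (Weighted errors.) Let $\mathcal E_h=\{hg\}$ with an arbitrary $g:D\to[0,\infty]$. Then $\omega(U,h)=2h\inf_Ug$, so the model is separating exactly when $g$ is finite on a dense subset of $D$. This includes (3), with no continuity or growth condition.

**Example 2.2** (Finite samples.) Fix a sequence $(x_i)$ in $D$ and integers $n(h)\to\infty$. Let $\mathcal E_h$ consist of the function equal to $h$ at $x_1,\dots,x_{n(h)}$ and to $\infty$ elsewhere. The model is separating exactly when $(x_i)$ is dense in $D$. No relation between $h$, $\delta$ and $n(h)$ is needed.

**Example 2.3** (Errors in measure.) Let $\mu$ be a Borel probability measure on $D$, and let $\mathcal E_h$ consist of the Borel functions with $\int\min(1,e)\,d\mu\le h$. This allows errors of norm at most $h$ in $L^p(\mu)$, $1\le p\le\infty$, and arbitrary errors on an unknown set of measure $h$. We have $\min(1,\omega(U,h))\,\mu(U)\le2h$, while $\omega(U,h)=\infty$ if $\mu(U)=0$. So the model is separating exactly when $\mu$ has *full support*, meaning that $\mu(U)>0$ for all nonempty open subsets $U$ of $D$.

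**Example 2.4** (Persistent outliers.) Let $\mu$ have full support and fix $\beta\in[0,1]$. Let $\mathcal E_h$ consist of the functions equal to $\infty$ on a Borel set $E$ and to $h$ elsewhere, where

$$\mu(E\cap U)\le\beta\mu(U)+h\quad\text{for all }U=D\cap B(a,r),\ a\in D,\ r>0.$$

Two such sets cannot cover $U$ when $2h<(1-2\beta)\mu(U)$. Thus the model is separating for $\beta<\frac12$, although $\mu(E)$ need not tend to zero. The constant is sharp. For Lebesgue measure on $[0,1]$ and $\beta=\frac12$, alternating intervals of length $h$ give two permitted sets that cover $D$.

The sets $M_\Delta$ need not be convex. In Example 2.3 they can be replaced by a convex Tikhonov functional, with a parameter condition of the kind used in [7]. Put

$$G_\Delta(z)=\int_D^{*}\frac{\langle A_hx-y_\delta,z-x\rangle_+}{(1+\|A_hx-y_\delta\|)(1+\|x\|)}\,d\mu(x).$$

The upper integral is used so that $A_h$ need not be measurable. This is an averaged form of the dual gap function, whose regularization is studied in [17].

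**Theorem 2.5** In Example 2.3, let $\mu$ have full support and let (1) be solvable. For $\alpha>0$, the convex function $G_\Delta+\alpha\|\cdot\|^2$ has a minimizer on $D$. Along a data sequence, any such minimizers $z_k$ approximate $Z_*$, provided that $\alpha_k\to0$ and $(h_k+\delta_k)/\alpha_k\to0$. In an E-space they converge in norm.

*Proof.* The upper integral is monotone and sublinear. So $G_\Delta$ is nonnegative, convex and Lipschitz, and minimizers exist by reflexivity. At $z_*\in Z_*$, Minty's lemma and (7) bound the integrand by $(1+m)\min(1,e(x)+\delta)$. Hence

$$G_{\Delta_k}(z_k)+\alpha_k\|z_k\|^2\le(1+m)(h_k+\delta_k)+\alpha_km^2.$$

It follows that $\limsup\|z_k\|\le m$ and $G_{\Delta_k}(z_k)\to0$.

Suppose that a subsequence converges weakly to a point outside $Z_0$, and take $U$ and $c$ for it from Lemma 2.3. Let $R$ bound $\|x-z_k\|$ and $1+\|x\|$ on $U$, and put $\tau=\min(1,c/(4R))$. For some $N$, the set $U_N=\{x\in U:\|Tx\|\le N\}$ has outer measure $s>0$. The function $e_k$ in (7) satisfies $\mu\{e_k\ge\tau\}\le h_k/\tau$. For large $k$ in the subsequence, the numerator of the integrand is at least $c/2$ on $U_N\cap\{e_k<\tau\}$, and the denominator is at most $(N+3)R$. Thus

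$$G_{\Delta_k}(z_k)\ge\frac{c\,(s-h_k/\tau)}{2(N+3)R},$$

a contradiction. Now apply Lemma 2.1. ∎

## 3. Regularization of the General Variational Inequality

Replacing $D$ by the closure of $D\cap\operatorname{dom}f$ does not change the solutions of (2). We therefore assume in this section that **$D\cap\operatorname{dom}f$ is dense in $D$**, and the data and the model refer to this set $D$. Let $\Phi=f$ on $D$ and $\Phi=+\infty$ elsewhere. The symbols $Z_0$, $m$ and $Z_*$ now refer to (2).

### 3.1. The Residual Method for the General Inequality

Let $q:X\to(-\infty,+\infty]$ be convex and lower semi-continuous, with $q\le\Phi$. A *$q$-set* is a nonempty set of the form $\{x\in D\cap O:q(x)<t\}$, where $O\subset X$ is open and $t\in\mathbb R$. The model is *$q$-separating* if $\omega(U,h)\to0$ for every $q$-set $U$. If $q$ is finite and continuous on $D$, every separating model is $q$-separating.

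Define the closed convex set

$$Z(q)=\{z\in\operatorname{dom}\Phi: v(x,z)+f(z)-q(x)\le0\ \text{ for all }x\in D\cap\operatorname{dom}q\}.$$

Let $M_\Delta(q)$ consist of those $z\in\operatorname{dom}\Phi$ for which some $e'\in\mathcal E_h$ satisfies

$$\langle A_hx-y_\delta,x-z\rangle\ge f(z)-q(x)-(e'(x)+\delta)\|x-z\|,\quad\forall x\in D\cap\operatorname{dom}q.\tag{10}$$

Minty's lemma and (7) give

$$Z(q)\subset Z(\Phi)=Z_0,\qquad Z(q)\subset M_\Delta(q).\tag{11}$$

**Lemma 3.1** Let the model be $q$-separating. If, along a data sequence, $z_k\in M_{\Delta_k}(q)$ and $z_k\rightharpoonup z$, then $z\in Z(q)$.

*Proof.* Suppose that $z\notin Z(q)$. After passing to a subsequence, $s_k=f(z_k)\to s$ with $f(z)\le s\le\infty$. We claim that there are a bounded $q$-set $U$ and $c>0$ such that, for all large $k$,

$$v(x,z_k)+s_k-q(x)\ge c,\quad\forall x\in U.\tag{12}$$

The set $E=\{(x,t)\in D\times\mathbb R:t\ge q(x)\}$ is closed and convex. Each nonempty open subset of $E$ contains a nonempty set $E\cap(O\times(t_1,t_2))$ with $O$ bounded and open. The projection of the latter onto $X$ is the bounded $q$-set $\{x\in D\cap O:q(x)<t_2\}$.

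Let $s<\infty$. The operator $(x,t)\mapsto(Tx,1)$ is monotone and hemi-continuous on $E$, and $(z_k,s_k)\rightharpoonup(z,s)$ in $E$. For this operator, the analogue of $v(x,z)$ is $v(x,z)+s-t$. It is positive at some point $(x,q(x))$, because $z\notin Z(q)$ and $f(z)\le s$. By Lemma 2.3, for large $k$ we have $v(x,z_k)+s_k-t\ge c$ on a fixed nonempty open subset of $E$. Since $t\ge q(x)$ there, (12) follows.

Let $s=\infty$. The closed sets $E\cap(F_n\times\mathbb R)$ cover $E$. Baire's theorem gives a bounded $q$-set $U\subset F_n$, on which $q<t_2$ for some $t_2$. On $U$, the left side of (12) is at least $-n\|x-z_k\|+s_k-t_2$, which tends to infinity uniformly. The claim is established.

Let $R>0$ bound $\|x-z_k\|$ on $U$. By (7) and (10), the left side of (12) is at most $(e_k(x)+e_k'(x)+2\delta_k)R$. Hence $\omega(U,h_k)\ge c/R-2\delta_k$, a contradiction. ∎

**Theorem 3.1** Let the model be $\Phi$-separating and let (2) be solvable. Define $Z_\Delta^\alpha$ by (9) with $M_\Delta(\Phi)$ in place of $M_\Delta$. Then $Z_\Delta^\alpha\ne\varnothing$, and the conclusions of Theorem 2.3 hold for (2).

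*Proof.* By (11), $m_\Delta\le m$. Apply Lemmas 3.1 and 2.1. ∎

**Remark 3.1** Example 2.1 with a finite $g$ is $\Phi$-separating for every $f$. Thus Theorem 3.1 covers all errors of the form (3).

### 3.2. Regularization under an Arbitrary Separating Model

When $f$ is discontinuous, a separating model may give no direct information about $A$ at the points where $f$ is small. We deal with this by means of the Lipschitz envelopes

$$\Phi_n(x)=\inf_{u\in X}\big(\Phi(u)+n\|x-u\|\big),\quad n\ge n_0.$$

Here $n_0$ is a fixed positive integer for which $\Phi$ has an $n_0$-Lipschitz affine minorant. Each $\Phi_n$ is finite and convex, and it is the largest $n$-Lipschitz minorant of $\Phi$. A separating model is therefore $\Phi_n$-separating.

**Lemma 3.2** If $z\in Z_0$ and $n\ge\max(n_0,\|Tz\|)$, then $z\in Z(\Phi_n)$.

*Proof.* By (2), the $n$-Lipschitz function $x\mapsto f(z)-\langle Tz,x-z\rangle$ lies below $\Phi$, hence below $\Phi_n$. For $x\in D$ this gives

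$$f(z)-\Phi_n(x)\le\langle Tz,x-z\rangle\le\langle Tx,x-z\rangle.\qquad∎$$

A suitable $n$ is not known in advance. We take the first index that the data have not refuted, as in identification in the limit [18].

**Theorem 3.2** Let the model be separating. There is a method whose outputs converge in norm to a solution, for every solvable problem (2) and every data sequence. The limit does not depend on the data sequence.

*Proof.* Let $n(\Delta)$ be the least $n\ge n_0$ such that $M_\Delta(\Phi_n)$ contains a point with $|z|\le n$. Output a point of $M_\Delta(\Phi_{n(\Delta)})$ at which $|\cdot|$ is within $h$ of its infimum over that set. If there is no such $n$, output any point.

For a solvable problem, Lemma 3.2 shows that there is a least $N\ge n_0$ such that $Z(\Phi_N)$ contains a point with $|z|\le N$. By (11), $n(\Delta_k)\le N$. Suppose that $n(\Delta_k)=n<N$ infinitely often. Weak compactness and Lemma 3.1 then give a point of $Z(\Phi_n)$ with $|z|\le n$, contrary to the choice of $N$. Hence $n(\Delta_k)=N$ for large $k$.

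By (11) and Lemma 3.1, the outputs satisfy the hypotheses of Lemma 2.1 for the set $Z(\Phi_N)$ in the E-space $(X,|\cdot|)$. They converge in norm to the point of $Z(\Phi_N)\subset Z_0$ that minimizes $|\cdot|$. ∎

This solution need not have minimal norm. To reach $Z_*$, we apply Theorem 3.2 to countably many auxiliary problems.

**Theorem 3.3** Let the model be separating and let $D$ be separable. There is a method whose outputs approximate $Z_*$ for every solvable problem (2) and every data sequence. In an E-space they converge in norm to the solution of minimal norm.

*Proof.* Fix a dense sequence $(p_i)$ in $D$ and put $f_i=f+\frac12|\cdot-p_i|^2$. By monotonicity of $A$ and the quadratic growth of $f_i$, Proposition 2.1 shows that (2) with $f_i$ in place of $f$ is solvable. Let $\hat u_i$ be the output of the method of Theorem 3.2 for this problem, computed from the given data, and let $u_i$ be its limit. Put

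$$\hat\xi_i=J(\hat u_i-p_i),\qquad\xi_i=J(u_i-p_i).$$

Along a data sequence, $\hat u_i\to u_i$ and $\hat\xi_i\to\xi_i$ in norm for each fixed $i$.

We first show that

$$Z_0=\{z\in D:\langle\xi_i,z-u_i\rangle\ge0\ \text{ for all }i\}.\tag{13}$$

The subdifferential sum rule gives $-Tu_i-\xi_i\in\partial\Phi(u_i)$. By monotonicity,

$$\langle Tx+\xi_i,x-u_i\rangle\ge f(u_i)-f(x),\quad\forall x\in\operatorname{dom}\Phi.\tag{14}$$

If $z\in Z_0$, then (14) at $x=z$ yields

$$\langle\xi_i,z-u_i\rangle\ge\langle Tz,u_i-z\rangle+f(u_i)-f(z)\ge0.$$

Conversely, if $z$ belongs to the right side of (13), then

$$|u_i-p_i|^2=\langle\xi_i,u_i-p_i\rangle\le\langle\xi_i,z-p_i\rangle\le|u_i-p_i|\,|z-p_i|.$$

Along indices with $p_i\to z$ we obtain $u_i\to z$ and $\xi_i\to0$. Pass to the limit in (14), using lower semi-continuity of $f$. Minty's lemma gives $z\in Z_0$, which proves (13).

We now define the method. For $n\ge n_0$ put $b_n=\inf\{\|z\|:z\in M_\Delta(\Phi_n)\}$. Let $S_0=D$. For $j\ge1$, let $S_j$ be the set of $z\in D$ such that

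$$\langle\hat\xi_i,z-\hat u_i\rangle\ge-\frac1j\quad(1\le i\le j),\qquad\|z\|\le b_n+\frac1j\quad(n_0\le n\le j).\tag{15}$$

Let $j(\Delta)$ be the largest integer $j\in[0,1/h]$ with $S_j\ne\varnothing$, and output any point of $S_{j(\Delta)}$.

Fix a data sequence and $z_*\in Z_*$. Weak compactness, Lemma 3.1 and (11) show that $\liminf b_n\ge m$ along the sequence, for each fixed $n$. Together with (13), this implies that for each fixed $j$ we eventually have $z_*\in S_j$. Therefore $j(\Delta_k)\to\infty$.

Take an integer $N\ge\max(n_0,\|Tz_*\|)$. By Lemma 3.2 and (11), $b_N\le m$ for all data. So the outputs satisfy $\|z_k\|\le m+1/j(\Delta_k)$ for large $k$. By (15) and the norm convergence of $\hat u_i$ and $\hat\xi_i$, each weak limit of a subsequence of $(z_k)$ lies in the set (13). Lemma 2.1 completes the proof. ∎

The last theorem is the characterization for the general inequality.

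**Theorem 3.4** Let $D\cap\operatorname{dom}f$ be dense in $D$. For problem (2) and any error model, the following are equivalent.

1) The model is separating.

2) There is a method whose outputs converge in norm to a solution, for every solvable problem and every data sequence.

3) There is a consistent method.

If $D$ is separable, or if $f$ is finite and continuous on $D$, they are also equivalent to:

4) There is a method whose outputs approximate $Z_*$ for every solvable problem and every data sequence.

*Proof.* Theorem 3.2 shows that 1) implies 2). Under either additional assumption, Theorem 3.3 or Theorem 3.1 shows that 1) implies 4). Each of 2) and 4) implies 3).

To see that 3) implies 1), repeat the construction in the proof of Theorem 2.4 with the present function $\Phi$. Besides convexity and lower semi-continuity, that construction uses two facts: $\operatorname{dom}\Phi$ has more than one point, and $U$ contains a point $a$ with $\partial\Phi(a)\ne\varnothing$. The first holds because $\operatorname{dom}\Phi$ is dense in $D$. The second holds because $\operatorname{dom}\partial\Phi$ is dense in $\operatorname{dom}\Phi$, by the Brøndsted–Rockafellar theorem [19]. ∎

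**Remark 3.2** One case of 4) is not settled here: $D$ is nonseparable, $f$ is not finite and continuous on $D$, and the model is separating but not $\Phi$-separating. Theorem 3.2 then gives norm convergence to a solution, but we do not know whether $Z_*$ can always be approximated.

## Conflicts of Interest

There are no competing interests to report.
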